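# The Expressive Power of Iterative Local Rules

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies rewrite rules that apply from left to right, with a bounded left context read from the output and a bounded right context read from the input. They compute exactly the maps obtained by following an Input Strictly Local function with an Output Strictly Local one. Among subsequential functions with bounded deletion and a Strictly Local domain, we characterize these maps by a decidable counting condition on loops. The condition is very weak. Every subsequential function with bounded deletion agrees with such a rule, except where its output contains a long repetition of a short string. We also prove that membership in the smaller Input-Output Strictly Local class is undecidable.

## 1 Introduction

This paper addresses the question with which Chandlee, Eyraud and Heinz (2015) end their study of the Output Strictly Local (OSL) functions. Input Strictly Local (ISL) functions model rules that apply simultaneously, and OSL functions model iterative rules with one-sided contexts. Neither class covers iterative rules with two-sided contexts. Those authors proposed to combine the two kinds of locality in a class that would cover such rules and still be restrictive. Long-distance processes were to receive a separate treatment.

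We show that the rules themselves do not respect this division. A rule that can both insert and delete may let its output run ahead of its input. By comparing its two contexts it can see how far ahead it is, and that distance can store the state of a transducer indefinitely. The finished output shows no trace of this memory.

Our main result (Theorem 2) gives the exact limit of this mechanism, for subsequential functions with bounded deletion and a Strictly Local domain. While the output repeats a string of length $p$, a rule can keep at most $p$ states apart, and *there is no other obstruction*. It follows that any class containing all the rules also contains a padded copy of every total subsequential function with bounded deletion (Corollary 2).

The mechanism can be blocked by requiring output to be written as early as possible, as the definition of OSL does. This gives the Input-Output Strictly Local (IOSL) functions. We prove that no algorithm decides whether a given rule computes an IOSL function (Theorem 4).

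Section 2 reviews earlier work and illustrates the mechanism, and section 3 fixes notation. The rules are defined in section 4 and characterized in section 5. Section 6 treats decision problems and section 7 returns to phonology. Sections 8 and 9 give open problems and conclusions.

## 2 Background and related work

Johnson (1972) and Kaplan and Kay (1994) showed that directional rewrite rules define regular relations. A standard example with bounded contexts is French ə-deletion:

(1) ə → ∅ / VC __ CV

Under left-to-right application, VC is matched against the output and CV against the input. Chandlee et al. (2015) use (1) to motivate a class that combines input and output locality. They contrast it with long-distance nasal assimilation in Kikongo (Rose and Walker, 2004):

(2) /tunikidi/ ↦ [tunikini]

We idealize (2) as the map that turns /d/ into [n] whenever a nasal occurs anywhere earlier in the word.

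On strings of CV syllables, one symbol of context on each side suffices for this map. Let $\nu$ send d to n, fix the other segments, and erase the end marker. Consider any input in which adjacent segments have different images under $\nu$. Write $x$ for the target, $y$ for the next input symbol, and $c$ for the last output symbol, if there is one.

(3)
- a. $x \to \nu(y)$ if $c=\nu(x)$.
- b. $x \to x\,\nu(y)$ if $c\ne\nu(x)$ and $x$ is nasal.
- c. $x \to x$ otherwise.

| Input | t | u | n | i | k | i | d | i |
|---|---|---|---|---|---|---|---|---|
| Clause | c | c | b | a | a | a | a | a |
| Written | t | u | ni | k | i | n | i | λ |

Up to and including the first nasal, $c$ is the preceding input segment, so (3a) cannot apply. The first nasal triggers (3b). From then on the rule has already written $\nu(x)$ when it reaches $x$, so (3a) applies to the end of the word. The rule thus remembers the nasal by staying one symbol ahead.

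Other ways of hiding memory are known. Heinz and Lai (2013) restrict the markup allowed between two passes over a string, and Lamont, O'Hara and Smith (2019) use predictable substrings to encode such markup. Lambert and Heinz (2024) show that OSL transducers can have arbitrary algebraic structure. In these cases the information is written into an intermediate or final string. Here there is one pass and the output is prescribed, so only the time at which each symbol is written can vary.

Hao and Bowers (2019) study tier-based IOSL functions and show that rhythmic syncope is not among them. We know of no earlier characterization of the rules considered here. Our proof borrows the marker method from the embedding theorem of Krieger (1982), in which periodic points are likewise an obstruction (see Lind and Marcus, 1995, §10.1). We prove the form of it that we need.

## 3 Preliminaries

The input and output alphabets are $\Sigma$ and $\Delta$, and $\lambda$ is the empty string. $\mathtt{Suff}^k(w)$ is the suffix of $w$ of length $k$, or $w$ itself if $|w|<k$. $\mathtt{Pref}^k$ is defined likewise for prefixes. The *positions* of $w$ are $0,\dots,|w|$, and $w[i,j]$ is the factor consisting of symbols $i+1$ through $j$. We write $v^\omega$ for $vvv\cdots$. A string has *period* $p$ if any two of its symbols at distance $p$ are equal.

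A nonempty string is *primitive* if it is not a power of a shorter string. Every nonempty string is a power of a unique primitive string, its *root*. The string $vu$ is a *rotation* of $uv$. A primitive string $\pi$ has $|\pi|$ distinct rotations, all primitive, and the lexicographically least of them is a *Lyndon word*.

**Fact 1** (Fine and Wilf, 1965). *If powers of primitive strings $\rho$ and $\rho'$ have a common prefix, or a common suffix, of length $|\rho|+|\rho'|$, then $\rho=\rho'$.*

Let $f$ be a function from a nonempty domain $D\subseteq\Sigma^*$ to $\Delta^*$. A *domain prefix* is a prefix of a member of $D$. For a domain prefix $w$, let $f^p(w)$ be the longest common prefix of $\{f(wy)\mid wy\in D\}$, and let
$$\mathtt{tails}_f(w)=\{(y,u)\mid f(wy)=f^p(w)u\}.$$

**Remark 1.** *Suppose $w_1$ and $w_2$ have the same continuations $y$ in $D$. If $f(w_jy)=o_j\Phi(y)$ for fixed strings $o_1,o_2$ and a common function $\Phi$, then $w_1$ and $w_2$ have the same tails.*

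The function $f$ is *subsequential* iff it has finitely many sets of tails (Oncina and García, 1991). These sets are the states of its *canonical transducer*, whose start state is $\mathtt{tails}_f(\lambda)$. If $q=\mathtt{tails}_f(w)$ and $wx$ is a domain prefix, then the path from $q$ on $x$ ends at $q\cdot x=\mathtt{tails}_f(wx)$. It writes the string $\mathtt{out}(q,x)$ defined by
$$f^p(wx)=f^p(w)\,\mathtt{out}(q,x).$$
The transducer writes $f^p(\lambda)$ on the start marker $\rtimes$ and the remainder of $f(w)$ on the end marker $\ltimes$.

Throughout, $n$ is the number of states, and $b\ge1$ bounds the output length of a transition on a letter of $\Sigma$. We say $f$ has *bounded deletion* if no cycle writes $\lambda$. In that case any $n$ consecutive transitions write at least one symbol.

We use one property of Strictly Local (SL) stringsets (Rogers and Pullum, 2011). If $D$ is SL, then for some $j$, domain prefixes with the same $\mathtt{Suff}^j$ have the same continuations in $D$. Total functions have SL domains.

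**Definition 1.** *For domain prefixes $w_1,w_2$ of a subsequential function $f$, consider the conditions*

- *(I) $\mathtt{Suff}^{k-1}(w_1)=\mathtt{Suff}^{k-1}(w_2)$,*
- *(O) $\mathtt{Suff}^{k-1}(f^p(w_1))=\mathtt{Suff}^{k-1}(f^p(w_2))$.*

*The function is $k$-ISL if (I) implies equality of tails, $k$-OSL if (O) does, and $k$-IOSL if (I) and (O) together do. It is ISL, OSL or IOSL if this holds for some $k$.*

## 4 Iterative local rules

A rule, for us, is a finite batch of clauses applied in a single pass, as in (3).

**Definition 2** (Iterative local rule). *A $k$-rule is a finite table $R$ which assigns a string in $\Delta^*$ to each pair of an output context of length at most $k$ and an input window of length at most $k+1$. On input $\rtimes w\ltimes=a_0a_1\cdots a_{m+1}$, it starts with $y_0=\lambda$ and at step $i$ sets*
$$y_{i+1}=y_i\,R\big(\mathtt{Suff}^k(y_i),\ \mathtt{Pref}^{k+1}(a_i\cdots a_{m+1})\big).$$
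*Its output is $y_{m+2}$. A function is* Iterative Local *(IL) if some rule agrees with it on its domain.*

Thus (1), applied obligatorily, is a 2-rule, and (3) is a 1-rule. All our results transfer to right-to-left rules by reversal.

**Lemma 1.** *For a total function $f$ the following are equivalent.*

1. *$f$ is IL.*
2. *For some $k$, $f$ is computed by a $k$-rule that may also inspect the $k$ input symbols before its target.*
3. *$f=g\circ h$ for a total ISL function $h$ and a total OSL function $g$, over some intermediate alphabet.*

*Proof.* (2 ⇒ 1). Define a $2k$-rule as follows. At step 0, which it recognizes by $\rtimes$, it performs steps $0,\dots,k$ of the given rule, as far as they exist. At step $i\ge1$ it performs step $i+k$, if that step exists. Its window contains all the input that these steps inspect.

(1 ⇒ 3). Let $h(w)$ be the sequence of the $m+2$ input windows, each regarded as one symbol. A transducer that remembers $k$ input symbols can write each window as soon as it is complete, and the remaining ones at $\ltimes$. So $h$ is ISL by Remark 1. Let $g$ read any sequence of window symbols and apply $R$ to each in turn. Then $g^p=g$, and the last $k$ output symbols determine how $g$ treats any continuation. So $g$ is OSL.

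(3 ⇒ 2). Run the canonical transducers of $h$ and $g$ in series. Before each step, the state of the first is determined by a bounded input suffix and the state of the second by a bounded output suffix. These states and the target determine what is written. □

The canonical transducer of an IOSL function is itself a rule of the kind in item 2. Hence every ISL, OSL or IOSL function is IL.

## 5 Automata characterization

### 5.1 The counting condition

Fix a subsequential function $f$ and its canonical transducer.

**Definition 3** (Overloaded string). *A primitive string $\pi\in\Delta^*$ is* overloaded *if, for some nonempty $v\in\Sigma^*$, there are more than $|\pi|$ states $q$ such that $q\cdot v=q$ and $\mathtt{out}(q,v)$ is a positive power of a rotation of $\pi$.*

Overloaded strings are shorter than $n$, and their rotations are overloaded too.

**Definition 4** (Tame path). *A path is $M$-tame if any $M$ consecutive transitions on it write at least one symbol, and its output has no factor $\pi^M$ with $\pi$ overloaded. An input $w\in D$ is $M$-tame if its path from the start state is.*

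**Theorem 1.** *For every subsequential function $f$ and every $M\ge1$, one can construct a rule that outputs $f(w)$ on every $M$-tame input $w$.*

**Theorem 2.** *A subsequential function with bounded deletion and an SL domain is IL if and only if it has no overloaded string.*

We begin with the necessity of the condition.

**Lemma 2.** *If $f$ is IL and has an SL domain, then no string is overloaded.*

*Proof.* Let a $k$-rule compute $f$. Suppose $\pi$ is overloaded, as witnessed by $v$ and distinct states $q_0,\dots,q_p$ with $p=|\pi|$. Choose $w_j$ leading to $q_j$, and put $u_j=\mathtt{out}(q_j,v)$.

Consider inputs $w_jv^{t+k}y$. Let $o_j$ be what the rule has written after processing $\rtimes w_jv^t$. This string does not depend on $y$. It is therefore a prefix of
$$f^p(w_jv^{t+k})=f^p(w_j)\,u_j^{t+k}.$$
Fix one $y$ with $w_jy\in D$. On $w_jv^{t+k}y$, the amount written after $o_j$ is bounded independently of $t$. Since $u_j\ne\lambda$, the length of $o_j$ tends to infinity with $t$.

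For large $t$, then, each $\mathtt{Suff}^k(o_j)$ is a factor of $\pi^\omega$ of length $k$. There are at most $p$ such factors, so two indices $i\ne j$ give the same one. The rule writes the same string after $o_i$ as after $o_j$ on every remaining input $v^ky\ltimes$. As $D$ is SL, $w_iv^{t+k}$ and $w_jv^{t+k}$ also have the same continuations when $t$ is large. Remark 1 gives $q_i=q_j$, a contradiction. □

### 5.2 Encoding a state

We now fix $M$ and say *tame* for $M$-tame. The rule of Theorem 1 will write $f(w)$ in pieces. It will end each piece at a point where the last symbols written identify a state.

A *code* on a set of states assigns to each state $q$ a string $\gamma(q)$, in such a way that $\gamma(q)$ is not a suffix of $\gamma(q')$ when $q\ne q'$. Any string ends in the codeword of at most one state. The next lemma finds a code within the outputs on any sufficiently long input block.

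**Lemma 3.** *There is a constant $G$ with the following property. For each $x\in\Sigma^G$ there are a position $t(x)$ of $x$ and a code $\gamma_x$ on*
$$\{s\cdot x[0,t(x)]\mid \text{the path from } s \text{ on } x \text{ exists and is tame}\}$$
*such that each $\gamma_x(q)$ is a prefix of $\mathtt{out}(q,x[t(x),G])$.*

*Proof.* Put
$$\ell=bM(n+n^{2n}),\qquad L=M(\ell+n),\qquad G=nL.$$
Let $Q_t$ be the set of states occupied at position $t$ by the tame paths on $x$. We may assume there is such a path. The size of $Q_t$ lies between 1 and $n$ and never increases. So $Q_t$ and $Q_{t+L}$ have the same size for some $t\in\{0,L,\dots,(n-1)L\}$. Take this $t$ as $t(x)$. The paths from $Q_t$ on $x[t,t+L]$ are tame, and they occupy distinct states at every moment.

For $q\in Q_t$ let $z_q=\mathtt{out}(q,x[t,t+L])$, which has length at least $\ell+n$. The *candidates* of $q$ are the strings $z_q[d,d+\ell]$ for $0\le d<n$. It suffices to choose different candidates for different states, for we can then set $\gamma_x(q)=z_q[0,d+\ell]$ with the chosen $d$.

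Call $q$ *periodic* if its candidates at two offsets $d<d'$ coincide. In that case $z_q[d,d'+\ell]$ is a prefix of $\pi^\omega$, where $\pi$ is the root of $z_q[d,d']$ and $|\pi|<n$. Fix one such $\pi$ and call its rotation class the *type* of $q$. The candidates of $q$ include $\mathtt{Pref}^\ell(\rho^\omega)$ for every rotation $\rho$ of $\pi$. Since $\ell\ge Mn$, the string $z_q$ contains $\pi^M$, so $\pi$ is not overloaded.

We claim that at most $p=|\pi|$ states have this type. Suppose $p+1$ do. Observe their paths after $Mj$ steps, for $n\le j\le n+n^{2n}$. At these moments each path has written between $n$ and $\ell$ symbols. What it writes between two of them lies in $z_q[n,\ell]$, and so is a factor of $\pi^\omega$.

At each moment, record the $p+1$ states and the $p+1$ output lengths modulo $p$. There are at most $(np)^{p+1}\le n^{2n}$ possible records, so two moments have the same record. The input between them labels a loop at each of $p+1$ distinct states. Each loop writes a factor of $\pi^\omega$ whose length is a multiple of $p$, and this factor is nonempty by tameness. Hence $\pi$ is overloaded. This contradiction proves the claim.

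We can therefore give each periodic state its own rotation $\rho$ from its type, and choose the candidate $\mathtt{Pref}^\ell(\rho^\omega)$. These candidates are pairwise different by Fact 1, since $\ell\ge2n$. Every other state has $n$ different candidates. Treat those states one at a time: at most $n-1$ strings are already taken, so a choice remains. □

Where the input has a short period, the rule will have to write once in every period. Successive stopping points are then close together, and we must ensure that they never move backward. Item 2 of the next lemma does this.

For nonempty $v$, let $C(v)$ be the set of states $q$ such that, for some $r\ge1$, we have $q\cdot v^r=q$ and $\mathtt{out}(q,v^r)$ is nonempty with a root that is not overloaded. The map $q\mapsto q\cdot v$ permutes $C(v)$.

**Lemma 4.** *There is a code $\eta_v$ on $C(v)$ such that, for every $q\in C(v)$,*

1. *$\eta_v(q)$ is a prefix of $\mathtt{out}(q,v^\omega)$ of length at most $4nb|v|$, and*
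2. *$\eta_v(q)$ is a prefix of $\mathtt{out}(q,v)\,\eta_v(q\cdot v)$.*

*Proof.* Split $C(v)$ into the cycles of the permutation. The *type* of a cycle is the rotation class of the root of its output. Every state of $C(v)$ has a loop on $v^{n!}$. So the cycles whose type is the class of $\pi$ contain at most $|\pi|$ states in all, since $\pi$ is not overloaded. Give each cycle as many rotations from its type as it has states, using no rotation twice.

Put $E=nb|v|$. Consider a cycle $q_0,\dots,q_{r-1}$ with $q_j=q_0\cdot v^j$. Let $u=\mathtt{out}(q_0,v^r)$ have root $\pi$, and let $s_j=|\mathtt{out}(q_0,v^j)|$. Both $s_j$ and $|\pi|$ are at most $|u|$, and $|u|\le E$.

Each rotation of $\pi$ ends at exactly one position $d$ of $u^\omega$ with $3E\le d<3E+|\pi|$. Let $d_0<\dots<d_{r-1}$ be these positions for the rotations given to the cycle, and set
$$\eta_v(q_j)=u^\omega[s_j,d_j].$$
Item 1 is immediate. Item 2 says that $d_j\le d_{j+1}$ for $j<r-1$ and that $d_{r-1}\le |u|+d_0$. The latter holds because $d_{r-1}<d_0+|\pi|$.

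Finally, each $\eta_v(q)$ has length at least $2E$ and is a suffix of a power of a primitive string of length at most $E$. These primitive strings are different for different states. By Fact 1, $\eta_v$ is a code. □

### 5.3 Choosing when to write

Put $H=5MnbG$. We select certain positions of an input $w$ of length $m$.

A position $i$ is *aperiodic* if $i+H\le m$ and $w[i,i+H]$ has no period less than $G$. List $\Sigma^H$ in a fixed order and proceed in stages, one for each string $W$ in the list. At stage $W$, simultaneously *mark* all aperiodic positions $i$ with $w[i,i+H]=W$ that have no previously marked position at distance less than $G$.

Let $v$ be a Lyndon word with $|v|<G$. A position $i$ is a *$v$-point* if $i+2H\le m$, the string $w[i,i+2H]$ is a prefix of $v^\omega$, and there is no mark $j$ with $i-G<j\le i$. By Fact 1, $v$ is unique. Marks and $v$-points are called *checkpoints*.

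**Lemma 5.** *Checkpoints have the following properties.*

1. *Whether a position is a checkpoint, and of which kind, is determined by the part of $\rtimes w\ltimes$ within a constant distance of it.*
2. *Let $i<j$ be consecutive checkpoints. If $i$ is a mark, then $j\ge i+G$. If $i$ is a $v$-point, then either $j>i+H$, or $j=i+|v|$ and $j$ is a $v$-point.*
3. *If $m\ge3H$, every position is within distance $6H$ of a checkpoint.*

*Proof.* (1) By induction, whether a position is marked after $s$ stages depends only on the symbols within distance $sG+H$. The number of stages is constant. Testing for a $v$-point extends the distance by a constant.

(2) Suppose two positions marked at the same stage were at distance $d<G$. Their common window would have period $d$, which is impossible. So all marks are at least $G$ apart. Together with the definition of a $v$-point, this settles the case where $i$ is a mark.

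Let $i$ be a $v$-point and suppose $j\le i+H$. No position from $i$ to $i+H$ is aperiodic, so none is marked, and $j$ is a $v'$-point for some $v'$. Fact 1, applied to $w[j,j+H]$, shows that $v'$ is the rotation of $v$ by $j-i$ symbols. Both are Lyndon words, so $v'=v$ and $|v|$ divides $j-i$. Thus $w[i,j+2H]$ is a prefix of $v^\omega$. It follows that $i+|v|$ is a $v$-point, and so $j=i+|v|$.

(3) It suffices to find a checkpoint within $3H$ of each $i\le m-3H$. Suppose there is no mark within that distance. Every aperiodic position is less than $G$ from a mark, so none of $i,\dots,i+2H$ is aperiodic. For each such position $j$, the string $w[j,j+H]$ is a prefix of $\rho_j^\omega$ for some primitive $\rho_j$ shorter than $G$.

Successive windows overlap in $H-1\ge2G$ symbols. By Fact 1, $\rho_{j+1}$ is the rotation of $\rho_j$ by one symbol. Hence $w[i,i+3H]$ is a prefix of $\rho_i^\omega$. The Lyndon rotation $v$ of $\rho_i$ starts at one of the positions $i,\dots,i+G-1$, and that position is a $v$-point. □

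### 5.4 The construction

*Proof of Theorem 1.* Let $w$ be tame and let $z=f(w)$. Write $q_i$ for the state after $w[0,i]$, and put $P_i=|f^p(w[0,i])|$. Give each checkpoint $i$ an *anchor* $A_i$ and a code, both determined by the nearby input.

- If $i$ is a mark, let $x=w[i,i+G]$. The anchor is $i+t(x)$ and the code is $\gamma_x$.
- If $i$ is a $v$-point, the anchor is $i+n|v|$ and the code is $\eta_v$.

We first check that $q_{A_i}$ has a codeword, and that this codeword occurs in $z$ starting at position $P_{A_i}$. For a mark this is Lemma 3, and the occurrence ends no later than $P_{i+G}$.

For a $v$-point, two of the states $q_i,\ q_i\cdot v,\dots,\ q_i\cdot v^n$ coincide. So $q_{A_i}$ lies on a cycle labeled $v^r$ with $r\le n$. The path from $A_i$ to $i+H$ has at least $4Mnb|v|$ transitions, and therefore goes around this cycle at least $M$ times. By tameness, $q_{A_i}\in C(v)$, and the path writes at least $4nb|v|$ symbols. By item 1 of Lemma 4 the codeword occurs as required, and it ends no later than $P_{i+H}$.

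Let $c_i$ be the position of $z$ at which this occurrence ends. Note that $c_i\ge P_i$. For consecutive checkpoints $i<j$ we have
$$A_i\le A_j\qquad\text{and}\qquad c_i\le c_j.$$
If $i$ is a mark, or if $j>i+H$, this follows from item 2 of Lemma 5 and the bounds just given. Otherwise $i$ and $j=i+|v|$ are $v$-points, and it follows from item 2 of Lemma 4.

The rule follows this schedule. At step $j$, where $j$ is a checkpoint and $i$ is the preceding one, it writes $z[c_i,c_j]$. If $j$ is the first checkpoint, it writes $z[0,c_j]$. At $\ltimes$ it writes whatever remains of $z$. At all other steps it writes $\lambda$. The pieces concatenate to $z$, so it remains to compute each piece from bounded contexts.

By items 1 and 3 of Lemma 5, an input window of constant radius tells whether the current step is a checkpoint. At a checkpoint or at $\ltimes$, it also locates the preceding checkpoint $i$, with its anchor and code, or shows that there is none.

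If there is none, the window contains the beginning of the word. The rule finds the piece by simulating the transducer from its start.

Otherwise the output so far is $z[0,c_i]$, which ends in the codeword of $q_{A_i}$. Codewords have bounded length, so a bounded output context identifies $q_{A_i}$. The rule simulates the transducer from that state, on the input from $A_i$ to $j+H$, or to the end of the word if the target is $\ltimes$. This stretch has bounded length. The simulation yields the relevant part of $z$ and both ends of the piece.

These computations define a finite table, whose unused entries we set to $\lambda$. The rule inspects input on both sides of its target, and Lemma 1 converts it to an ordinary rule. Every choice above is effective once the overloaded strings are known, and the proof of Theorem 3 gives a test for them. □

*Proof of Theorem 2.* Necessity is Lemma 2. Conversely, if deletion is bounded and no string is overloaded, then every input in $D$ is $n$-tame, and Theorem 1 applies. □

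Two consequences show how little the condition excludes.

**Corollary 1.** *Let $f$ be subsequential with $n$ states and bounded deletion, and let $M\ge1$. Some rule outputs $f(w)$ whenever $f(w)$ has no factor $\pi^M$ with $1\le|\pi|<n$.*

*Proof.* Every such $w$ is $\max(M,n)$-tame. □

**Corollary 2.** *Let $f$ be total and subsequential, with $n$ states and bounded deletion. Let $\varphi$ replace each $d\in\Delta$ by $d\#^{n-1}$, where $\#\notin\Delta$. Then $\varphi\circ f$ is IL. It is IOSL if and only if $f$ is.*

*Proof.* The map $\varphi$ is injective and commutes with longest common prefixes. So the canonical transducer of $\varphi\circ f$ is obtained by applying $\varphi$ to the outputs of that of $f$. In the output of any loop, exactly one symbol in $n$ belongs to $\Delta$. The same is true of its root, which therefore has length at least $n$ and is not overloaded. Theorem 2 applies.

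For the last claim, note that $\mathtt{Suff}^{nj}(\varphi(u))=\varphi(\mathtt{Suff}^j(u))$ for all $u$ and $j$. □

## 6 Deciding locality

**Theorem 3.** *Given the canonical transducer of a function with bounded deletion and an SL domain, one can decide in polynomial space whether the function is IL.*

*Proof.* By Theorem 2 it suffices to test each primitive $\pi$ with $|\pi|<n$ for being overloaded. Guess $|\pi|+1$ distinct states, and for each a position in the cyclic word $\pi$. Guess $v$ one letter at a time. Follow all the paths, checking that each output continues the cyclic word from its current position. Accept when all states and positions have returned to their initial values and every path has written something. This test uses polynomial space, and it can be made deterministic by Savitch's (1970) theorem. □

The corresponding question for IOSL functions has a different answer. We use the infinite Post Correspondence Problem: it is undecidable whether two nonerasing morphisms $\alpha,\beta:A^*\to B^*$ agree on some infinite string (Ruohonen, 1985; see also Finkel, 2015).

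**Theorem 4.** *It is undecidable whether a total subsequential function with two states and bounded deletion is IOSL. It is also undecidable whether the function computed by a given rule is IOSL.*

*Proof.* Take an instance $\alpha,\beta$, where we may assume $\alpha\ne\beta$. Build a transducer with states $s_\alpha$ and $s_\beta$, starting at $s_\alpha$. On $a\in A$ it keeps its state and writes the reversal of $\alpha(a)$ or of $\beta(a)$, respectively. Two further letters $[\alpha]$ and $[\beta]$ are copied to the output and lead to the corresponding state. Nothing is written at the boundaries. The resulting function $f$ is total, has bounded deletion, and satisfies $f^p=f$. Its two states have different tails.

Suppose $\alpha$ and $\beta$ agree on an infinite string. Given $k$, let $y$ be the reversal of the first $k$ letters of that string. The inputs $[\alpha]y$ and $[\beta]y$ agree on their last $k$ symbols, and so do their outputs, but they lead to different states. Hence $f$ is not IOSL.

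Conversely, suppose $f$ is not IOSL. For every $k$, two inputs leading to different states have the same $\mathtt{Suff}^k$, and so do their outputs. The common input suffix has length $k$ and contains neither $[\alpha]$ nor $[\beta]$, since otherwise the states would be equal. Its reversal is a string $x\in A^k$ such that $\alpha(x)$ and $\beta(x)$ agree on their first $|x|$ symbols. The strings with this property form an infinite prefix-closed set. By König's lemma, $\alpha$ and $\beta$ agree on an infinite string.

This proves the first claim. For the second, Theorem 1 and Corollary 2 construct a rule for $\varphi\circ f$, which is IOSL exactly when $f$ is. □

For a given $k$, being $k$-IOSL is decidable: one lists the reachable triples of state, input suffix and output suffix. So no computable function of a rule's size bounds the least $k$ for which it is $k$-IOSL, among the rules for which such a $k$ exists.

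## 7 Phonology

Theorem 2 explains example (3). On strings of CV syllables, at most two states of the Kikongo transducer loop on any one input, since the only thing to remember is whether a nasal has occurred. Every loop writes a string whose root has length at least two. The map is therefore IL. It is not IOSL, because $\mathrm{na}(\mathrm{ta})^t$ and $\mathrm{ta}(\mathrm{ta})^t$ are mapped to themselves and have different tails.

The boundary of the class has little to do with phonological distance. The same map on all of $\Sigma^*$ is not IL, since both states copy /a/ in a loop and so [a] is overloaded. Consider also a harmony process in which the first sibilant, [s] or [ʃ], determines all later ones. It has three states that copy /ta/ in a loop, so it is not IL even on CV strings. Yet by Corollary 1, rules compute both maps on all words whose outputs respect a fixed bound on the immediate repetition of short strings. Trigger and target may still be arbitrarily far apart.

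We do not offer (3) as an analysis of Kikongo. It shows that bounded contexts do not by themselves make an iterative map local. A restrictive theory must also constrain which input segment each output segment is written for.

One such constraint is enough to exclude the example. Suppose a rule writes nothing at the boundaries and either never lengthens a segment or never deletes one. To compute a length-preserving map, it must write exactly one symbol per segment. For large $t$ it then sees the same contexts at the /d/ of $\mathrm{na}(\mathrm{ta})^t\mathrm{di}$ and of $\mathrm{ta}(\mathrm{ta})^t\mathrm{di}$, so it cannot compute (2).

## 8 Future work

We have not characterized the IL functions with unbounded deletion. Theorem 1 and Lemma 2 still hold for them, but the counting condition is no longer sufficient. For example, the function that outputs only the parity of its input's length has no overloaded string. It is not IL, since a rule could write nothing before seeing the end of the word.

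The contexts in our general construction are very large, and their optimal size is unknown. It would also be useful to characterize rules with a prescribed correspondence between input and output segments. Transducers with origin information (Bojańczyk, 2014) offer a setting for that question.

## 9 Conclusion

Iterative rules with two-sided contexts compute the maps obtained by following an ISL function with an OSL function. Under bounded deletion and on SL domains, these are exactly the subsequential functions with no overloaded string, and they include long-distance processes. The IOSL restriction removes the Kikongo example, but whether a rule obeys it is undecidable. A restrictive theory of local phonology therefore cannot admit all iterative rules with bounded contexts.

## References

Mikołaj Bojańczyk. 2014. Transducers with origin information. In *Proceedings of ICALP*.

Jane Chandlee, Rémi Eyraud, and Jeffrey Heinz. 2015. Output strictly local functions. In *Proceedings of the 14th Meeting on the Mathematics of Language*, pages 112–125.

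Nathan J. Fine and Herbert S. Wilf. 1965. Uniqueness theorems for periodic functions. *Proceedings of the American Mathematical Society*, 16.

Olivier Finkel. 2015. The exact complexity of the infinite Post Correspondence Problem. *Information Processing Letters*, 115.

Yiding Hao and Dustin Bowers. 2019. Action-sensitive phonological dependencies. In *Proceedings of SIGMORPHON*.

Jeffrey Heinz and Regine Lai. 2013. Vowel harmony and subsequentiality. In *Proceedings of the 13th Meeting on the Mathematics of Language*, pages 52–63.

C. Douglas Johnson. 1972. *Formal Aspects of Phonological Description*. Mouton.

Ronald Kaplan and Martin Kay. 1994. Regular models of phonological rule systems. *Computational Linguistics*, 20(3):331–378.

Wolfgang Krieger. 1982. On the subsystems of topological Markov chains. *Ergodic Theory and Dynamical Systems*, 2.

Dakotah Lambert and Jeffrey Heinz. 2024. Algebraic reanalysis of phonological processes described as output-oriented. In *Proceedings of the Society for Computation in Linguistics*.

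Andrew Lamont, Charlie O'Hara, and Caitlin Smith. 2019. Weakly deterministic transformations are subregular. In *Proceedings of SIGMORPHON*.

Douglas Lind and Brian Marcus. 1995. *An Introduction to Symbolic Dynamics and Coding*. Cambridge University Press.

José Oncina and Pedro García. 1991. Inductive learning of subsequential functions. Technical Report DSIC II-34, Universidad Politécnica de Valencia.

James Rogers and Geoffrey Pullum. 2011. Aural pattern recognition experiments and the subregular hierarchy. *Journal of Logic, Language and Information*, 20:329–342.

Sharon Rose and Rachel Walker. 2004. A typology of consonant agreement as correspondence. *Language*, 80:475–531.

Keijo Ruohonen. 1985. Reversible machines and Post's correspondence problem for biprefix morphisms. *Elektronische Informationsverarbeitung und Kybernetik*, 21.

Walter J. Savitch. 1970. Relationships between nondeterministic and deterministic tape complexities. *Journal of Computer and System Sciences*, 4.
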